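# Constraint Acquisition with Few and Short Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

MULTIACQ learns a network of $m$ constraints on $n$ variables, from a bias $B$ over a language $\Gamma$, with $O(m(n+|\Gamma|)+|B|)$ partial queries. Later systems reduce the factor $n$ to $\log n$, but still spend $O(|B|)$ queries on proving convergence. We remove this term when the variables share a domain and arities are at most a constant $r\ge2$. For normalized networks, a deterministic polynomial-time algorithm needs
$$O\big(m\log(2+|B|/m)+|\Gamma|\,m^{r/2-1}(m+\log n)\big)$$
queries. The exponents drop when the arities are close together, and the bound is $O(m\log n)$ for a fixed language with a single arity. For $m\le n^2$ we prove matching lower bounds, in the worst case over languages. In the same range, we determine within a factor $O(\log s)$ the worst-case cost of allowing only $s$ variables per query. The upper bounds extend to non-normalized networks, with $|\Gamma|$ replaced by a number that is constant for a fixed language.

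## 1 Introduction

Writing a constraint model takes expertise that many users lack. Constraint acquisition builds the model from examples instead. CONACQ [Bessiere et al., 2017] works with complete assignments and may need exponentially many. QUACQ [Bessiere et al., 2013] needs only polynomially many queries because it also submits partial assignments. MULTIACQ [Arcangioli et al., 2016] extracts all minimal scopes from each negative example. The main theorem of that paper (its Theorem 2) bounds the number of queries by $O(m(n+|\Gamma|)+|B|)$, where $m$ is the size of the target and $n$ the number of variables.

MQUACQ [Tsouros and Stergiou, 2020] lowers this to $O(m(\log n+|\Gamma|)+|B|)$. QUACQ2 [Bessiere et al., 2023] achieves $O(m\log n+|B|)$ for a fixed language without assuming a normalized target. FASTCA [Belmecheri et al., 2026] tests the candidates one by one with $O(|B|)$ queries. An incomparable bound, $O(\log n)$ times the chain length of the language, does not depend on the target [Bessiere et al., 2020].

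The bounds in terms of $m$ all pay for every constraint of the bias, and $|B|$ grows like $n^r$ for arity $r$. They also leave open how the number of queries depends on their length, although short queries are one of the reported benefits of MULTIACQ.

In this paper we address both points for variables with a common domain. Suppose that every constraint of $B$ is unary or has arity between $k$ and $r$, where $2\le k\le r$, and let
$$\varphi(j)=\max\{\,j/k,\ 1+(j-k)/2\,\}.$$
Our algorithm, COVERACQ, is deterministic, runs in polynomial time and calls no solver. It converges or collapses after
$$O\Big(m\log\big(2+\tfrac{|B|}{m}\big)+h\,\big(m^{\varphi(r)}+m^{\varphi(r-2)}\log n\big)\Big)\tag{1}$$
queries (Theorem 2). Here $h=|\Gamma|$ for normalized networks. In general, $h$ is bounded by a function of $|\Gamma|$ and $r$. The second term of (1) specializes as follows.

| Non-unary arities | Second term of (1) |
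|---|---|
| $2$ | $h\,(m+\log n)$ |
| exactly $r$ | $h\,(m+m^{1-2/r}\log n)$ |
| at most $r$ | $h\,(m^{r/2}+m^{r/2-1}\log n)$ |

If queries are limited to $s$ variables, then $O\big(h(m^{\varphi(r)}+(n/s)^r)\log s\big)$ of them suffice (Theorem 3). For normalized networks with $m\le n^2$, and in the worst case over languages, (1) is optimal up to a constant and the second bound is optimal up to $O(\log s)$ (Theorem 4).

The closest earlier work concerns hidden hypergraphs. Learning one amounts to finding all minimal scopes of a single example. For fixed $r$:

- Angluin and Chen [2006] give a randomized algorithm with $m^{\varphi(r)}\,\mathrm{polylog}\,n$ queries, and a lower bound $\Omega(m^{\varphi(r)})$.
- Abasi et al. [2014] give a deterministic algorithm with $O(m\log n+m^{r/2+3/2})$ queries.
- Chang et al. [2018] obtain $O(m\log n+m^{(r+1)/2})$ for uniform hypergraphs.

Running these algorithms on enough examples would already avoid the term $|B|$, at the price of extra logarithmic or polynomial factors. Our contribution is the exact order for constraint acquisition, together with the effect of query length. The term $m^{\varphi(r-2)}\log n$ comes from having to choose values as well as variables. For $k=2$ and $r\ge5$, it shows that acquisition is harder than learning a hypergraph when $m$ is large and $n\to\infty$.

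We borrow several ideas. Sampling around a subset of a known edge, and one of our hard instances, are due to Angluin and Chen. Abasi et al. give separate treatment to frequent variables and to variables not yet seen. Choosing queries that violate many candidates is a known heuristic [Tsouros and Stergiou, 2020]. Our cap on the contents of a query follows Hwang [1972].

## 2 Background

The constants hidden in $O$ and $\Omega$ depend only on $r$.

The *vocabulary* is a set $X$ of $n\ge r$ variables with a common finite domain $D$. A *literal* is a pair in $X\times D$. An *assignment* is a set of literals with at most one literal per variable. We write $e_S$ for the restriction of $e$ to the variables in $S$.

The *language* $\Gamma$ consists of relations over $D$ of arity between $1$ and $r$, given as tables. Relations that accept every tuple are discarded. A *constraint* applies a relation to a sequence of distinct variables, whose set is its *scope*. It *rejects* $e$ if $e$ assigns its whole scope a tuple outside the relation. The *bias* $B$ is a set of constraints over $\Gamma$, each unary or of arity at least $k$. One can always take $k=2$.

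The user has a *target network* $C_T$, which need not be a subset of $B$. We put $m=\max(1,|C_T|)$. The learner does not know $m$. The query $ASK(e)$ returns *no* if a constraint of $C_T$ rejects $e$, and *yes* otherwise. It makes $e$ a *negative* or *positive example*, and $E$ denotes the set of examples so far. Subsets of positive assignments are positive, and supersets of negative ones are negative.

A set $S$ is a *minimal scope* of $e$ if $e_S$ is negative and all its proper subsets are positive. A minimal scope is always the scope of a target constraint.

A network is *normalized* if no two of its constraints have scopes included one in the other. MULTIACQ relies on the function `findC` of QUACQ, which was designed for such networks (see [Bessiere et al., 2023]). We consider two settings:

- In the *normalized setting*, the *admissible* networks are the normalized subsets of $B$.
- In the *general setting*, all subsets of $B$ are admissible.

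The learner has *converged* on $C_L$ if $C_L$ is admissible, agrees with $E$, and has the same solutions as every admissible network that agrees with $E$. It has *collapsed* if no admissible network agrees with $E$.

**Definition 1 (Patterns and probes).** In the normalized setting, choose for each relation one tuple that it rejects. These tuples are the *patterns*. The *probe* of a constraint of $B$ assigns the pattern of its relation to its variables. We set $h=|\Gamma|$.

In the general setting, call two tuples of the same length *alike* if every relation of $\Gamma$, applied to any sequence of distinct positions, accepts both or neither. The *patterns* are one representative per class, for the lengths $1,\dots,r$, and $h$ is their number. Order each scope of $B$ arbitrarily. Its *probes* assign to it each pattern of its length.

In the general setting, $h\le r\min\{|D|^r,2^{r!|\Gamma|}\}$. For example, $h\le4$ for $\Gamma=\{=,\ne,<,\le,>,\ge\}$ and $r=2$, whatever the domain. In both settings, the set $\Pi$ of probes has at most $h|B|$ members, and each pattern has at most $n^r$ probes.

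## 3 Constraint Acquisition by Covering

COVERACQ determines the answer to every probe, packing many probes into each query. The difficulty is that a query must avoid the target constraints already found, since any one of them would force a negative answer.

### 3.1 Description of COVERACQ

The algorithm maintains a set $F$ of *found scopes*, and uses the following terms.

- A *nogood* is a negative example whose set of variables is in $F$. An assignment is *safe* if it contains no nogood.
- A probe is *settled* if it lies in a positive example or contains a nogood. Otherwise it is *open*.
- A variable is *fresh* if it belongs to no found scope.
- The *fresh part* of a probe consists of its literals on fresh variables, and its *trace* consists of the others. Its *level* is the size of its fresh part.

**Algorithm 1: COVERACQ**

```
 1  F ← ∅
 2  foreach pattern t do
 3     V ← the set of values occurring in t
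 4     foreach S ∈ F do ask every assignment of S with values in V
 5     while some probe of t is open do
 6        i ← the largest level of an open probe of t
 7        choose an assignment f of the fresh variables, with values in V
 8        P ← the open probes of t of level i whose fresh part lies in f
 9        while P ≠ ∅ do
10           G ← findCover(the set of traces of P)
11           P' ← the probes of P whose trace lies in G
12           if |P'| > ⌈|Π|/(|F|+1)⌉ then truncate P' to that size
13           e ← the union of the probes in P'
14           if ASK(e) = no then
15              S ← findScope(e)
16              if S = nil then return "collapse"
17              F ← F ∪ {S}; ask every assignment of S with values in V
18           remove from P the probes that are settled or have level < i
19  build C_L
20  if C_L is admissible and agrees with E
       then return "convergence on C_L" else return "collapse"
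```

We call one execution of lines 6–18 a *batch*. The choice in line 7 depends on $i$.

- If $i=0$, any $f$ will do.
- If $i=1$, $f$ is constant, and its value is that of the fresh literal of some open probe of $t$ of level 1.
- If $i\ge2$, $f$ contains the fresh parts of at least a fraction $r^{-r}$ of the open probes of $t$ of level $i$. Uniformly random values from $V$ achieve this in expectation, so the method of conditional expectations [Alon and Spencer, 2016] finds such an $f$.

The function `findScope` is a form of the dichotomic search of QUACQ. Let $y_1,\dots,y_\ell$ be the variables of $e$, and start with $S=\varnothing$. Find by binary search the least $a\in\{0,\dots,\ell\}$ such that $e$ restricted to $S\cup\{y_1,\dots,y_a\}$ is negative. If $a=0$, stop. Otherwise add $y_a$ to $S$, set $\ell=a-1$, and repeat. The function returns *nil* as soon as $|S|>r$, or if the final $S$ is not a scope of $B$. Otherwise it returns $S$.

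Line 19 depends on the setting. In the general setting, $C_L$ consists of the constraints of $B$ that reject no positive example. In the normalized setting, take for each $S\in F$ the constraints of $B$ with scope $S$. While two of them differ on an assignment of $S$, ask it and discard those that contradict the answer. Then put one survivor in $C_L$.

### 3.2 Description of the function `findCover`

This function receives a nonempty set $U$ of safe assignments with values in $V$, each of at most $j\le r$ literals. It returns a safe assignment that contains many of them. It has a parameter $u\ge1$, which equals $1$ except in Section 4.

Consider only the nogoods with values in $V$. Let $\mu$ be their number, or $1$ if there are none. Let $d(A)$ be the number of them that contain $A$. The *degree* of a literal $z$ is $d(z)=d(\{z\})$. Put
$$\lambda=\max\{\mu^{1/k},u\},\qquad \Lambda=\max\{\mu^{1/2},u\}.$$
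For $Z\in U$, let
$$\rho(Z)=\max\{\,d(A)^{1/(k-|A|)}: \varnothing\ne A\subseteq Z,\ |A|<k\,\},$$
with $\rho(\varnothing)=0$, and let $q(Z)=\max\{\lambda,\min\{\rho(Z),\Lambda\}\}$.

The *anchor* of $Z$ is $\varnothing$ if $q(Z)=\lambda$. Otherwise it is a set $A$ that attains $\rho(Z)$. The number $q(Z)$ depends only on the anchor $\chi$, so we write it $q_\chi$. Let $U_\chi$ be the set of members of $U$ with anchor $\chi$. The definitions give two facts:

- **(A)** If $\chi\ne\varnothing$, then $\mu^{1/k}\le q_\chi\le\mu^{1/2}$ and $q_\chi^{\,k-|\chi|}\le d(\chi)$.
- **(B)** If $q_\chi<\Lambda$ and $Z\in U_\chi$, then $d(A)\le q_\chi^{\,k-|A|}$ for every $A\subseteq Z$ with $|A|<k$, including $A=\varnothing$.

Fix an anchor $\chi$ and write $q=q_\chi$. Let $\alpha=2^{-r-3}$, and let $p$ be the largest power of two not exceeding $\alpha/q$. We use two random experiments.

In the *plain experiment*, each variable outside $\chi$ independently colours at most one of its literals with a value in $V$. Each such literal becomes *red* with probability $p$.

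The *boosted experiment* is used only when $u=1$, and takes an integer $\beta$ with $1\le\beta\le\mu^{1/k}$. It is the same, except that each literal may instead become *blue*, with probability $\beta p$. The probabilities at one variable sum to at most $2r\alpha<1$, because $\beta\le q$.

In both experiments we start from $G=\chi$. We scan the red literals by non-increasing degree, and then the blue ones. Each is added to $G$ unless it would complete a nogood. The result is a safe assignment.

The function derandomizes these experiments as in Lemma 2, for every anchor and every $\beta$. It returns the outcome that contains the most members of $U$.

Boosting helps for the following members of $U$. A nonempty $A\subseteq Z\in U_\chi$ with $|A|<k$ is *tight* if $d(A)>(q/\beta)^{k-|A|}$. We call $Z$ *$\beta$-flexible* if some literal of $Z\setminus\chi$ lies in no tight subset of $Z$.

### 3.3 Analysis

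We first study the two functions, and then prove the correctness and the query bound of COVERACQ.

**Lemma 1.** *On a negative assignment with $\ell$ variables, `findScope` asks $O(\log(\ell+1))$ queries. It returns a minimal scope or nil, and never nil if $C_T\subseteq B$. COVERACQ calls it at most once for each value of $|F|$ in $\{0,\dots,m-1\}$, and never otherwise.*

*Proof.* There are at most $r+1$ binary searches. Suppose the search is run to its end, ignoring the test $|S|>r$. The final $e_S$ is negative. If $y_a$ was added to $S'$, then $S\setminus\{y_a\}\subseteq S'\cup\{y_1,\dots,y_{a-1}\}$, and $e$ is positive on this set. So $S$ is a minimal scope. If $C_T\subseteq B$, it is a scope of $B$ and has at most $r$ variables.

The set $e$ of line 13 is a safe assignment. Indeed, its literals on fresh variables lie in $f$, its other literals lie in $G$, and nogoods contain no fresh variable. By lines 4 and 17, no target constraint with a scope in $F$ rejects a safe assignment with values in $V$. Hence, when $e$ is negative, the target has a scope outside $F$, and any scope returned is new. As $F$ contains only target scopes, the last claim follows. □

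**Lemma 2.** *For each anchor $\chi$, with $q=q_\chi$, the following can be computed in polynomial time.*

*(a) A safe assignment containing $\Omega(q^{|\chi|-j}|U_\chi|)$ members of $U$. If $u=n/(s-r+1)$ for an integer $s\in[r,n]$, it has at most $s$ literals.*

*(b) When $u=1$, for each integer $1\le\beta\le\mu^{1/k}$, a safe assignment containing $\Omega(\beta q^{|\chi|-j}N)$ members of $U$, where $N$ is the number of $\beta$-flexible members of $U_\chi$.*

*Proof.* For (a), use the plain experiment. For $Z\in U_\chi$, let $H_Z$ be the event that all of $Z\setminus\chi$ is red.

For (b), use the boosted experiment and consider only flexible $Z$. Fix a literal $z^*\in Z\setminus\chi$ that lies in no tight subset. Let $H_Z$ be the event that $z^*$ is blue and the rest of $Z\setminus\chi$ is red.

The probability of $H_Z$ is $\Omega(q^{|\chi|-j})$ in (a) and $\Omega(\beta q^{|\chi|-j})$ in (b). We associate with $Z$ the following *bad events*.

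1. In (b) only, for each nogood $W\ni z^*$: all of $W\setminus Z$ is coloured.
2. If $q<\Lambda$, for each nogood $W$ meeting $Z$: all of $W\setminus Z$ is red.
3. If $q=\Lambda$, for each literal outside $Z$ of degree greater than $q$: this literal is red.
4. If $q=\Lambda$, for each $z\in Z$ with $d(z)\le q$ and each nogood $W\ni z$: all of $W\setminus Z$ is red.

*If $H_Z$ holds and no bad event occurs, then $Z\subseteq G$.* Suppose that $z\in Z$ is refused. Then some nogood $W\ni z$ has all its other literals already in $G$. The set $W\setminus Z$ is nonempty because $Z$ is safe, and it is coloured because $\chi\subseteq Z$. If $z$ is blue, an event of type 1 occurs. If $z$ is red, the literals of $W\setminus Z$ are red and have degree at least $d(z)$. Then an event of type 2, 3 or 4 occurs.

*Given $H_Z$, few bad events occur in expectation.* A set of $a$ literals outside $Z$ is red with conditional probability at most $p^a$, and coloured with conditional probability at most $(2\beta p)^a$.

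Group the nogoods $W$ that meet $Z$ according to $A=W\cap Z$. There are at most $2^r$ groups. None of these nogoods is unary, so $|W|\ge k$. Let $A'=A$ if $|A|<k$. Otherwise let $A'$ be a subset of $A$ of size $k-1$, chosen to contain $z^*$ for type 1. The group has at most $d(A')$ members, and each satisfies $|W\setminus Z|\ge k-|A'|\ge1$.

For type 1, $A'$ is not tight, so the group contributes at most $(q/\beta)^{k-|A'|}(2\beta p)^{k-|A'|}\le2\alpha$. For type 2, it contributes at most $(qp)^{k-|A'|}\le\alpha$, by (B).

If $q=\Lambda$, then $\mu\le q^2$, so at most $r\mu/q\le rq$ literals have degree greater than $q$. Types 3 and 4 therefore contribute at most $r\alpha$ each. As $2r\le2^r$, the total in every case is at most $3\cdot2^r\alpha$.

Let $b_Z$ be the number of bad events that occur. When a limit $s$ is imposed, add to $b_Z$ the number of red literals outside $Z$, divided by $s-r+1$. This adds at most $rnp/(s-r+1)\le r\alpha$ to the conditional expectation. Thus $\mathbb E[b_Z\mid H_Z]\le4\cdot2^r\alpha=1/2$.

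*Derandomization.* Put $\Psi=\sum_Z\mathbf 1[H_Z](1-b_Z)$. Then $G$ contains at least $\Psi$ members of $U$, and $\mathbb E\Psi\ge\frac12\sum_Z\Pr[H_Z]$. Moreover, $\Psi$ is a linear combination of polynomially many indicators, each depending on at most $2r$ variables. Conditional expectations therefore give an outcome with $\Psi\ge\mathbb E\Psi$ in polynomial time.

In (a) this outcome has $\Psi>0$, so $H_Z$ holds and $b_Z<1$ for some $Z$. Under a limit $s$, at most $s-r$ literals outside this $Z$ are red. Hence $|G|\le s$. □

**Lemma 3.** *If $u=1$, at most $O(\beta^{r^2}q^{j-|\chi|})$ members of $U_\chi$ are not $\beta$-flexible, where $q=q_\chi$.*

*Proof.* Let $Z$ be such a member. Every literal of $Z\setminus\chi$ lies in a tight subset of $Z$.

Suppose first that $q=\Lambda=\sqrt\mu$. Since $q\ge\beta$, these literals have degree greater than $q/\beta$. At most $r\mu\beta/q=r\beta q$ literals have such a degree. So there are at most $(1+r\beta q)^{j-|\chi|}$ choices for $Z$.

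Now suppose that $q<\Lambda$. Build $Z$ from $\chi$ in at most $r$ steps, each adding a tight set $A$ that brings a new literal. List the literals in the order in which they appear. The *shape* of the construction records, for each step, $|A|$ and the positions in the list of the part $A_0$ of $A$ that is already present. There are $O(1)$ shapes.

Fix a shape and the steps made so far. If the construction can be completed, then $d(A_0)\le q^{k-|A_0|}$ by (B). A nogood has at most $2^r$ subsets, so the number of choices for the next set $A$ is at most
$$\frac{2^r d(A_0)}{(q/\beta)^{k-|A|}}\le2^r\beta^r q^{|A|-|A_0|}.$$
The exponents $|A|-|A_0|$ add up to $|Z|-|\chi|\le j-|\chi|$. Multiplying over the steps proves the claim. □

By Lemma 1, we always have $\mu\le M$, where $M=r^rm$.

**Lemma 4.** *Let $j\ge1$ and $\tau=M^{\varphi(j)}$. The output of `findCover` contains at least one member of $U$. In addition:*

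*(a) If $u=1$, it contains $\Omega\big(\frac{|U|}{\tau}\min\{(|U|/\tau)^{1/r^2},M^{1/k}\}\big)$ members.*

*(b) If $u=n/(s-r+1)$ and only the plain experiment is used, it has at most $s$ literals and contains $\Omega\big(|U|/(\tau+(n/s)^j)\big)$ members.*

*Proof.* Let $\tau_0=\mu^{\varphi(j)}$. For $\chi\neq\varnothing$, (A) gives
$$q_\chi^{\,j-|\chi|}\le d(\chi)\,q_\chi^{\,j-k}\le d(\chi)\,\mu^{\varphi(j)-1}.$$
The numbers $d(\chi)$ sum to at most $2^r\mu$, and $\lambda^j\le\tau_0+u^j$. Hence
$$\sum_\chi q_\chi^{\,j-|\chi|}=O(\tau_0+u^j).\tag{2}$$
Some anchor therefore has $q_\chi^{|\chi|-j}|U_\chi|=\Omega(|U|/(\tau_0+u^j))$. Lemma 2(a) then gives the first claim. It also gives (b), since $n/(s-r+1)\le rn/s$.

For (a), let $y=\min\{(|U|/\tau_0)^{1/r^2},\mu^{1/k}\}$. By Lemma 3 and (2), at most $C\beta^{r^2}\tau_0$ members of $U$ are not $\beta$-flexible, for a constant $C\ge1$. Take $\beta=\lfloor y/(2C)\rfloor$.

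If $\beta\ge1$, at least half of $U$ is $\beta$-flexible. Averaging with (2) and applying Lemma 2(b) yields $\Omega(y|U|/\tau_0)$ members. If $\beta=0$, then $y<2C$, and the plain experiment gives the same bound.

Finally, $y|U|/\tau_0$ is non-increasing in $\mu$, because $\varphi(j)\ge1/k$. We may thus replace $\mu$ by $M$. □

**Lemma 5.** *In a batch of level $i$, line 14 asks $O(m^{\varphi(r-i)})$ positive queries that were not truncated in line 12.*

*Proof.* Traces have at most $j=r-i$ literals. A probe keeps its trace as long as it keeps its level, so the set $U$ of traces of $P$ only shrinks during the batch. At most $rm$ variables are not fresh, so initially $|U|\le(1+r^2m)^r$. An untruncated positive query removes from $U$ every trace contained in $G$.

If $j=0$, one such query ends the batch. Let $j\ge1$ and $\tau=M^{\varphi(j)}$. While $2^a\tau<|U|\le2^{a+1}\tau$ for an integer $a\ge0$, each such query removes $\Omega(2^a\min\{2^{a/r^2},M^{1/k}\})$ traces, by Lemma 4(a). The number of queries in this range is therefore
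$$O\big(1+\tau2^{-a/r^2}+\tau M^{-1/k}\big).$$
There are $O(\log M)$ values of $a$, and $\tau\ge M^{1/k}$, so the sum over $a$ is $O(\tau)$. Once $|U|\le\tau$, at most $\tau$ further such queries are asked. □

**Theorem 1.** *In both settings, COVERACQ terminates in time polynomial in $n$, $|D|$ and $|\Gamma|$, and its report of convergence or collapse is correct.*

*Proof.* Each pass through lines 10–18 settles a probe, finds a new scope of $B$, or ends the run. All steps take polynomial time.

Let $C'$ be any admissible network that agrees with $E$. The algorithm is deterministic, so it would have run identically on the target $C'$. By Lemma 1, every found scope is a scope of $C'$, and the run does not stop in line 16. A collapse reported there is thus correct.

If line 19 is reached, all probes are settled. To justify line 20, we show that if $C'$ exists, then $C_L$ is admissible, agrees with $E$, and is equivalent to $C'$.

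*Normalized setting.* The probe of a constraint $c\in C'$ lies in no positive example, so it contains a nogood. The scope of $c$ thus includes a found scope, and equals it because $C'$ is normalized. Hence the scopes of $C'$ are exactly $F$.

An assignment of $S\in F$ is accepted by $C'$ exactly when it is accepted by the unique constraint of $C'$ with scope $S$. This constraint survives line 19, and all survivors accept the same assignments. So $C_L$ has the same scopes as $C'$ and accepts the same partial assignments.

*General setting.* We have $C'\subseteq C_L$, so $C_L$ agrees with $E$ and its solutions are solutions of $C'$. Conversely, suppose that $c\in C_L$ rejects a complete assignment $e$. Let $S$ be the scope of $c$, and let $Z$ be the probe on $S$ that is alike to $e_S$. Then $c$ rejects $Z$, so $Z$ lies in no positive example and must contain a nogood. Some constraint of $C'$ therefore rejects $Z$. This constraint also rejects $e_S$, since $Z$ and $e_S$ are alike. □

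**Theorem 2.** *Suppose that the variables share a domain, and that every constraint of $B$ is unary or has arity in $[k,r]$. For every target, in both settings, COVERACQ converges or collapses after*
$$O\Big(m\log\big(2+\tfrac{|B|}{m}\big)+h\,\big(m^{\varphi(r)}+m^{\varphi(r-2)}\log n\big)\Big)$$
*queries.*

*Proof.* Lines 4 and 17 ask at most $r^rhm$ queries. Line 19 asks at most $r!\,|\Gamma|\,m$ queries in the normalized setting and none in the general one. These amounts are $O(hm^{\varphi(r)})$, since $\varphi(r)\ge1$.

Next consider the negative queries of line 14. By Lemma 1 there is at most one for each value $\ell=|F|+1\in\{1,\dots,m\}$, and it has at most $r\lceil|\Pi|/\ell\rceil$ variables. We have
$$\sum_{\ell=1}^m\log\Big(1+\frac{|\Pi|}{\ell}\Big)=\log\binom{|\Pi|+m}{m}=O\Big(m\log\Big(2+\frac{|\Pi|}{m}\Big)\Big).$$
As $|\Pi|\le h|B|$, these queries and the calls to `findScope` cost $O(m\log(2+|B|/m)+hm)$ in total.

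A truncated positive query settles at least $|\Pi|/(m+1)$ open probes. There are therefore at most $m+1$ of them in the whole run.

It remains to count the untruncated positive queries. Fix a pattern. Levels never increase, and settled probes stay settled. So while the largest level is $i$, no probe joins the open probes of level $i$, and each batch removes from them all the probes selected in line 8. By the choice of $f$, there are $O(\log n)$ batches for each $i\ge2$, at most $r$ for $i=1$, and at most one for $i=0$. By Lemma 5 and the monotonicity of $\varphi$, the pattern costs $O(m^{\varphi(r)}+m^{\varphi(r-2)}\log n)$ queries. There are at most $h$ patterns. □

For a fixed language with a relation of arity $r$, and the bias of all its constraints, this bound is $o(|B|)$ whenever $m=o(n^2)$.

In the normalized setting we can also guarantee $O(|B|)$ queries, so that the bound is never worse than that of MULTIACQ. After $|B|$ queries, switch to asking the probes one by one. Apply `findScope` to each negative probe, at a cost of $O(1)$, and add the scope to $F$ or collapse on *nil*. Then go to line 19, which costs at most $|B|$. The proof of Theorem 1 applies unchanged.

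The common domain cannot simply be dropped. Let $D(x_0)=\{1,\dots,n-1\}$ and $D(x_i)=\{0,i\}$ for $1\le i<n$, and let $B$ consist of the constraints $x_0\ne x_i$. An assignment violates at most one of them, so converging on the empty network takes $|B|$ queries.

## 4 A Strategy for Short Queries

A user may be unwilling to read more than $s$ values at a time. Splitting each query of COVERACQ into pieces of size $s$ could multiply the number of queries by $(n/s)^r$. We show that, up to a logarithm, this cost can be made additive.

We replace lines 5–18 by a simpler loop. While the current pattern has open probes, call `findCover` on the set of all of them. Use $j=r$, $u=n/(s-r+1)$ and the plain experiment only. Ask the assignment $G$ that is returned. If it is negative, execute lines 15–17 on it.

**Theorem 3.** *Under the assumptions of Theorem 2, let $r\le s\le n$. This variant runs in polynomial time, asks only queries with at most $s$ variables, and correctly converges or collapses after*
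$$O\big(h\,(m^{\varphi(r)}+(n/s)^r)\log s\big)$$
*queries.*

*Proof.* Each $G$ is safe, has values in $V$, and has at most $s$ literals by Lemma 4(b). Every other query is a subset of some $G$ or has at most $r$ variables. The proofs of Lemma 1 and Theorem 1 apply as before. The negative queries $G$ and their searches cost $O(m\log s)$. Lines 4, 17 and 19 cost $O(hm)$.

Let $\sigma=m^{\varphi(r)}+(n/s)^r$. By Lemma 4(b), a positive $G$ settles a fraction $\Omega(1/\sigma)$ of the open probes of the pattern, and at least one. Initially there are at most $n^r\le\sigma s^r$ such probes. After $O(\sigma\log s)$ positive answers at most $\sigma$ remain, and $\sigma$ more positive answers settle them. □

For binary networks with $m\le n^2/4$, queries of about $n/\sqrt m$ variables thus suffice to converge after $O(hm\log n)$ queries.

## 5 Lower Bounds

We now show that the terms in Theorems 2 and 3 are necessary, apart from the factor $\log s$.

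### 5.1 Hard Instances

Fix $2\le k\le r$ and $\gamma\ge2$. The domain is $\{0,\pm1,\dots,\pm(\gamma-1)\}$. The language $\Gamma^*$ has $\gamma$ relations:

- The relation $Q$, of arity $k$, accepts the tuples that contain a zero.
- For $1\le i<\gamma$, the relation $R_i$, of arity $r$, rejects only $(i,\dots,i,-i)$.

The bias contains all constraints over $\Gamma^*$. The first construction in the next lemma follows Angluin and Chen [2006].

**Lemma 6.** *Let $n\ge2r$, $1\le m\le n^2$ and $0\le j\le r$. There is a set $X_0$ of at most $n/2$ variables, with fewer than $m$ subsets of size $k$ (the masks) and $\Omega(m^{\varphi(j)})$ subsets of size $j$ (the cores), such that:*

- *no core contains a mask;*
- *a set that contains no mask contains at most $2^r$ cores.*

*Proof.* Suppose that $j\ge k$, and let $w=\max\{1,\lfloor\sqrt m/(2r)\rfloor\}$. Let $X_0$ consist of a kernel of $k-2$ variables and $j-k+2$ blocks of $w$ variables, so that $|X_0|\le rw\le n/2$. A mask is the kernel together with two variables of one block. There are at most $r\binom w2<m$ masks. A core is the kernel together with one variable of each block. There are $w^{j-k+2}=\Omega(m^{\varphi(j)})$ cores, and a set without masks contains at most one.

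If $j<k$, let $X_0$ have $w=\max\{j,\lfloor m^{1/k}/2\rfloor\}\le n/2$ variables. All its subsets of size $k$ are masks, and all its subsets of size $j$ are cores. Then $\binom wk<m$ and $\binom wj=\Omega(m^{j/k})$. A set without masks has fewer than $k$ variables in $X_0$. □

### 5.2 Results

**Theorem 4.** *Let $n\ge2r$ and $1\le m\le n^2$, and take the language $\Gamma^*$ with its full bias $B$. Consider an algorithm that always converges on normalized targets with at most $m$ constraints from $B$. It may be randomized and may know $m$. On some such target, its expected number of queries is*
$$\Omega\Big(m\log\big(2+\tfrac{|B|}{m}\big)+|\Gamma^*|\,\big(m^{\varphi(r)}+m^{\varphi(r-2)}\log n\big)\Big).$$
*If its queries have at most $s$ variables, it also needs $\Omega(|\Gamma^*|(n/s)^r)$ queries on the empty target.*

*Proof.* Let $T$ consist of the constraint $Q$ on every mask of Lemma 6. Call a constraint $c$ with relation $R_i$ a *needle* if its scope contains no mask. Then $T\cup\{c\}$ is normalized and has at most $m$ constraints. It is not equivalent to $T$: assign the tuple rejected by $c$ to the scope of $c$, and zero elsewhere.

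Consequently, every run on the target $T$ must contain, for each needle, a positive example that violates it. Otherwise $T\cup\{c\}$ would agree with all the answers. In a positive example, the set of nonzero variables contains no mask, and hence at most $2^r$ cores.

*The term $\gamma m^{\varphi(r)}$.* Take $j=r$ and order each core. Each core and each $i$ give a needle, and an example violates at most one of these per core. The run therefore has $\Omega(\gamma m^{\varphi(r)})$ queries.

*The term $\gamma m^{\varphi(r-2)}\log n$.* Take $j=r-2$, and let $Y=X\setminus X_0$, so that $|Y|\ge n/2\ge2$. Fix a core $Z$ and an index $i$. For distinct $y,y'\in Y$, the constraint $R_i(Z,y,y')$ is a needle. So among the positive examples in which all of $Z$ is nonzero, one gives $y$ the value $i$ and $y'$ the value $-i$.

We apply the argument of Hansel [1964]. Let $a(y)$ be the number of these examples in which $y$ takes a value $\pm i$. Choose an independent random sign for each example. Say that $y$ survives if it has the chosen sign in all these $a(y)$ examples. At most one variable survives, so $\sum_{y\in Y}2^{-a(y)}\le1$. By convexity,
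$$\sum_{y\in Y}a(y)\ge|Y|\log_2|Y|.$$
Now sum over $Z$ and $i$. One example contributes at most $2^r|Y|$ to the total, so the run has $\Omega(\gamma m^{\varphi(r-2)}\log n)$ queries.

*The term $m\log(2+|B|/m)$.* Put one constraint $R_1$ on each of the $N=\binom nr$ sets of $r$ variables. The subsets of this family are normalized and pairwise inequivalent. If $m\le N$, then for fixed random bits the algorithm is a binary decision tree that separates $\binom Nm$ targets. Its average depth on them is at least $m\log_2(N/m)$. This gives the same bound on the expected cost for some target. Since $|B|=O(\gamma N)$,
$$m\log(2+|B|/m)=O\big(m\max\{0,\log(N/m)\}+\gamma m\big),$$
and $\gamma m$ is covered by the first term proved above.

*Short queries.* On the empty target, all $\Omega(\gamma n^r)$ constraints with a relation $R_i$ must be violated by positive examples. If a query gives a value $\pm i$ to $s_i$ variables, it violates at most $\sum_is_i^r\le s^r$ of them. □

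## 6 Conclusion

For bounded arity and a common domain, proving convergence does not require a query for each constraint of the bias. For normalized targets with at most $n^2$ constraints, bound (1) is the exact worst-case order over languages of a given size and range of arities. A deterministic polynomial-time algorithm attains it. Limiting queries to $s$ variables adds a cost of order $|\Gamma|(n/s)^r$, up to a factor $O(\log s)$ in the total.

Whether that logarithm can be removed remains open, as does the best dependence on $|\Gamma|$ for non-normalized networks. The lower bounds concern a particular language, and other languages may be easier. The constants grow quickly with $r$, and we have not evaluated the algorithm experimentally.
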